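\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tv}{d_{\mathrm{TV}}}
\renewcommand{\hat}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}

\title{A Short Proof of the Error Bounds for Estimating the\\ Mixing Coefficients of a Markov Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Gr\"unew\"alder and Khaleghi on kernel estimation of the $\beta$-mixing coefficients of a real-valued geometrically ergodic Markov process. The original proof combines a coupling with independent data, risk bounds for independent data, and a Talagrand-type inequality. We replace all three by one telescoping sum along the observed path, which controls the mean and the tail of the error together. When the density of $(X_0,X_m)$ lies in $B^s_{1,\infty}(\R^2)$ with $s>1$, the error is $\mathcal O(\log(n)\,n^{-[s]/(2[s]+2)})$ both in expectation and with high probability; here $[s]$ is the largest integer strictly below $s$. For $s>2$ the factor $\log n$ improves to $\sqrt{\log n}$. Our bounds are explicit and hold at every sample size for which the estimator is defined. They imply the original inequalities, with the original constants, beyond an explicit sample size, and we show by an example that those constants require such a restriction.
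\end{abstract}

\noindent{\it Keywords:} $\beta$-mixing, kernel density estimation, Markov process, martingale, potential function

\section{Introduction}\label{sec:intro}

Finite-sample guarantees for a time series usually depend on its mixing coefficients, which are seldom known. Gr\"unew\"alder and Khaleghi \cite{GK} showed that, for a geometrically ergodic Markov process with smooth densities, the $\beta$-mixing coefficients can be learned from one trajectory at a polynomial rate. The purpose of this paper is to prove their theorem by a more elementary route. We first fix the two notions involved.

\textbf{$\beta$-mixing coefficients.}
Let $X_0,X_1,\dots$ be a stationary real-valued Markov process with marginal law $P_0$. For $m\ge1$, let $p_m$ be its $m$-step transition kernel and $P_m$ the law of $(X_0,X_m)$. Write $\tv(P,Q)=\sup_A|P(A)-Q(A)|$. For such a process the $\beta$-mixing coefficients are \cite{Dav,Bra}
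\begin{equation}\label{eq:beta}
\beta(m)=\tv(P_m,P_0\times P_0)=\E\,\tv\bigl(p_m(X_0,\cdot),P_0\bigr).
\end{equation}

\textbf{Geometrically ergodic Markov processes.}
These are the processes for which $\tv(p_m(x,\cdot),P_0)$ decays exponentially in $m$ for $P_0$-almost every $x$. We need only one consequence \cite[Theorem 21.19]{Bra}: there are $\eta,\gamma>0$ with
\begin{equation}\label{eq:geo}
\beta(m)\le\eta e^{-\gamma m},\qquad m\ge1.
\end{equation}

\textbf{Overview of the main results.}
Suppose that $P_m$ has a density of Besov smoothness $s>1$, and put $a=[s]/(2[s]+2)$. The main theorem of \cite{GK} (Theorem 3 there) bounds the error of a kernel estimator of $\beta(m)$ by $\mathcal O(n^{-a}\log n)$ in expectation, and by $\mathcal O(n^{-a}\log^2n)$ outside an event of probability $\mathcal O(n^{-a})$. For the same estimator and under the same hypotheses, Theorem~\ref{thm:main} gives
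\[
|\hat\beta_N(m)-\beta(m)|=
\begin{cases}
\mathcal O(n^{-a}\log n), & s>1,\\
\mathcal O(n^{-a}\sqrt{\log n}), & s>2,
\end{cases}
\]
both in expectation and outside an event of probability $\mathcal O(n^{-a-1/2})$. Corollary~\ref{cor:GK} recovers the particular constants of \cite{GK} beyond an explicit sample size. Proposition~\ref{prop:ex} shows that they cannot hold at every sample size.

The proof rests on one observation. Let $S_i(z)$ be the sum of the first $i$ of the $N$ centered terms of a density estimator at the point $z$, and let $\sigma^2(z)$ be the variance of one term. The potential
\begin{equation}\label{eq:V}
V_i=\int\sqrt{S_i(z)^2+(N-i)\,\sigma^2(z)}\;dz
\end{equation}
starts at $\sqrt N\|\sigma\|_1$, which is the bound we want, and ends at $\|S_N\|_1$, which is the quantity to be bounded. By Jensen's inequality, a fresh draw from the stationary law does not increase it on average. Moreover, its next value is confined to an interval of fixed length. This last fact gives concentration, and it also shows that a dependent draw costs only a total variation distance.

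\textbf{Related literature.}
The proof in \cite{GK} builds an independent copy of the sample by induction from Berbee's lemma \cite{Ber}. It applies risk bounds for kernel estimators in dimensions one and two to the copy, and then a Talagrand-type inequality \cite[Theorem 5.1.13]{GN}. Finally it transfers both conclusions back to the data. The earlier analysis of histograms by McDonald, Shalizi and Schervish \cite{MSS} has the same three parts, with Yu's blocking lemma \cite{Yu} and McDiarmid's inequality as the tools. None of these results is used here. Dedecker and Merlev\`ede \cite{DM} bound the expected $L_1$ error of univariate kernel estimators without coupling, for kernels of bounded variation. Mixing coefficients are estimated for general stationary ergodic processes in \cite{KL}, without rates, and for countable chains in \cite{WA}.

Several of our ingredients are borrowed. Potentials of the form $\sqrt{\|S_i\|^2+N-i}$ are known in online learning \cite{ABRT,RSS}; see \cite{FRS} for the link with Burkholder's method for martingale inequalities. Agarwal and Duchi \cite{AD} analyze online algorithms on $\beta$-mixing data by separating a martingale from a sum of conditional total variation distances. Our contribution is to apply such a potential at each point $z$, with the local variance, and to integrate over $z$, so that one calculation does the work of all three parts above. The reduction to density estimation follows \cite{MSS,GK}. The Taylor and Cauchy--Schwarz estimates are classical \cite{DG}, and the exponential moment calculation is that of Hoeffding and Azuma \cite{Hoe,Azu}.

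\textbf{Organization.}
Section~\ref{sec:pre} sets up notation and Section~\ref{sec:prob} states the problem. The estimator and the results are in Section~\ref{sec:res}, followed by a discussion in Section~\ref{sec:disc}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

We write $\|z\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm with respect to Lebesgue measure, and $(u\otimes v)(x,x')=u(x)v(x')$. Multi-indices are denoted by $\alpha$, with $|\alpha|=\alpha_1+\alpha_2$. Throughout, $s>1$, $r=[s]\ge1$ is the largest integer strictly below $s$, and $a=r/(2r+2)<1/2$. If a measurable function $\Phi$ takes its values in an interval of length $w$, then for probability measures $P$ and $Q$,
\begin{equation}\label{eq:tv}
\Bigl|\int\Phi\,dQ-\int\Phi\,dP\Bigr|\le w\,\tv(Q,P).
\end{equation}

\textbf{Besov spaces.}
Fix an integer $q>s$ and let $\Delta_vf=f(\cdot+v)-f$. The space $B^s_{1,\infty}(\R^2)$ consists of the functions for which
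\[
\|f\|_{B^s_{1,\infty}}=\|f\|_1+\sup_{v\ne0}\,(|v_1|+|v_2|)^{-s}\|\Delta_v^qf\|_1
\]
is finite. We use only the textbook embedding of this space in the Sobolev space $W_1^r(\R^2)$ \cite[Chapter 5, Section 4]{BS}: the weak derivatives of order at most $r$ are integrable, and
\begin{equation}\label{eq:embed}
\sum_{|\alpha|=r}\|\partial^\alpha f\|_1\le\kappa\,\|f\|_{B^s_{1,\infty}},
\end{equation}
where $\kappa$ depends only on $s$ and $q$.

\section{Problem Formulation}\label{sec:prob}

We observe $X_0,\dots,X_n$ from a stationary real-valued Markov process that satisfies \eqref{eq:geo} with given $\eta$ and $\gamma$. We assume that $P_m$ has a Lebesgue density $f_m$, so that $P_0$ has density $f_0(x)=\int f_m(x,x')\,dx'$. The quantity to be estimated is then
\[
\beta(m)=\tfrac12\|f_m-f_0\otimes f_0\|_1 .
\]

\section{Theoretical Results}\label{sec:res}

\subsection{The estimator and its error}

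The estimator of \cite{GK} depends on a spacing $k$, a bandwidth $h$ and a kernel $K:\R^2\to\R$. It uses the pairs
\[
Z_i=(X_{2i(k+1)},X_{2i(k+1)+m}),\qquad 0\le i<N:=\Bigl\lfloor\frac{n-k}{2(k+1)}\Bigr\rfloor .
\]
With $K_h(z)=h^{-2}K(z/h)$, it is defined by
\[
\hat f_m(z)=\frac1N\sum_{i<N}K_h(z-Z_i),\qquad
\hat f_0(x)=\int\hat f_m(x,x')\,dx',\qquad
\hat\beta_N(m)=\tfrac12\|\hat f_m-\hat f_0\otimes\hat f_0\|_1 .
\]
The following hypotheses are implied by \cite[Condition 2]{GK}, which also prescribes particular values of $h_0$ and $C$.

\begin{cond}\label{cond}
We have $\|f_m\|_{B^s_{1,\infty}}\le\Lambda$ and $\E|X_0|^{\lceil s\rceil}<\infty$. Furthermore:
\begin{itemize}
\item[i.] The kernel $K\in L_1\cap L_2$ has order $r$. That is, $\int K=1$, $\int u^\alpha K(u)\,du=0$ for $0<|\alpha|<r$, and $\mu:=\int\|u\|^r|K(u)|\,du<\infty$.
\item[ii.] For some $h_0,C>0$,
\[
h=h_0\,n^{-\frac1{2r+2}},\qquad
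k=\Bigl\lfloor\frac1\gamma\Bigl(\log\frac{\gamma\eta}{8C}+(1+a)\log n\Bigr)\Bigr\rfloor,
\]
and we have $1\le m\le k$ and $N\ge1$.
\end{itemize}
\end{cond}

Let $c_0=\|K\|_1$ and $M_p=\E(2+2|X_0|)^p$, where $M_3$ may be infinite if $s\le2$. Set
\begin{gather*}
b=(\kappa\Lambda+2)\mu,\qquad
A_n=\|K\|_2\sqrt{\pi\min\{2M_2\log(n+2),\,M_3\}},\qquad
\zeta=1+M_2+\frac{8C}\gamma,\\
B_n=\Bigl(1+\frac{c_0}2\Bigr)\Bigl(b\,h_0^r+\frac{3A_n}{h_0}+12c_0\sqrt{r+1}+\frac{2c_0\zeta}n\Bigr).
\end{gather*}

\begin{thm}\label{thm:main}
Under Condition~\ref{cond},
\[
\E|\hat\beta_N(m)-\beta(m)|\le B_n\sqrt k\,n^{-a}
\]
and
\[
\Pr\Bigl(|\hat\beta_N(m)-\beta(m)|>B_n\sqrt k\,n^{-a}\Bigr)\le\zeta\,n^{-a-1/2}.
\]
\end{thm}

{\itshape The proof is in Section~\ref{sec:proofs}.}

For fixed parameters we have $k=\mathcal O(\log n)$ and $B_n=\mathcal O(\sqrt{\log n})$, with constants that involve no moment of $X_0$ beyond the second. If $s>2$, then $M_3<\infty$ and $B_n$ is bounded. This gives the rates stated in Section~\ref{sec:intro}.

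\subsection{The original constants}

The choices made in \cite{GK} are
\begin{equation}\label{eq:choices}
h_0=(c\Lambda)^{-\frac r{r+1}}\Bigl(\frac{r-1}2\Bigr)^{-a},\qquad
C=(2+c_0)\,L^{\frac r{r+1}}(c\Lambda)^{\frac1{r+1}},
\end{equation}
where
\[
c=\frac1{r!}\sum_{|\alpha|=r}\int|u^\alpha K(u)|\,du,\qquad
L^2=\sqrt2\;\E(1+\|Z_0\|^2)\int(1+\|u\|^2)K(u)^2\,du,
\]
and $L$ is assumed finite. This $h_0$ is defined only when $r\ge2$, that is, when $s>2$. For $1<s\le2$, Theorem~\ref{thm:main} gives the rates of \cite{GK} with any fixed $h_0>0$.

\begin{cor}\label{cor:GK}
Assume Condition~\ref{cond} with $s>2$ and the choices \eqref{eq:choices}. Suppose that
\begin{equation}\label{eq:threshold}
B_n\le8C\sqrt k\qquad\text{and}\qquad\zeta\le8C\sqrt n,
\end{equation}
as is the case for all sufficiently large $n$. Then
\begin{equation}\label{eq:GK1}
\E|\hat\beta_N(m)-\beta(m)|\le\frac{8Cn^{-a}}\gamma\Bigl(e^\gamma+\log\frac{\gamma\eta}{8C}+(1+a)\log n\Bigr),
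\end{equation}
and with probability at least $1-8Cn^{-a}$,
\begin{equation}\label{eq:GK2}
|\hat\beta_N(m)-\beta(m)|\le64\Bigl(1+\frac{c_0}2\Bigr)\Bigl(C_1+C_2\log n+\frac{6c_0}\gamma\log^2n\Bigr)n^{-a}.
\end{equation}
Here $C_1=\frac H\gamma\log\frac{\gamma\eta}{8C}$ and $C_2=\frac{4c_0}\gamma\log\frac{\gamma\eta}{8C}+\frac{3H}{2\gamma}$, with $H=\frac{3C}{2+c_0}+\Lambda h_0^r$.
\end{cor}

These are the two assertions of \cite[Theorem 3]{GK}, where they appear without a restriction such as \eqref{eq:threshold}. Some restriction is necessary, because the bandwidth in \eqref{eq:choices} is too small when $\Lambda$ is large compared with $n$.

\begin{prop}\label{prop:ex}
If \eqref{eq:threshold} is omitted, both assertions of Corollary~\ref{cor:GK} can fail, even for independent Gaussian observations.
\end{prop}

{\itshape Both statements are proved in Section~\ref{sec:proofs}.}

\section{Discussion}\label{sec:disc}

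The potential \eqref{eq:V} lets us work with the observed pairs throughout. Besides shortening the proof, this lowers the cost of dependence. A coupling has to succeed for all $N$ pairs at once, and so pays the sum of $N$ mixing coefficients. The potential pays their average.

The bound in expectation also holds without thinning, by a standard splitting argument \cite[Section 5]{Hoe}. Suppose that $\hat f_m$ is built from all pairs $(X_t,X_{t+m})$ with $t\le n-m$, or from those with even $t$, which is what the choice $k=0$ in \cite{GK} amounts to. Group the pairs by the residue of $t$ modulo $2(k+1)$, where the $k$ of Condition~\ref{cond} now serves only in the analysis. Each group has at least $N$ pairs, spaced like the $Z_i$, so its kernel estimator satisfies \eqref{eq:master} below. Since $\hat f_m$ is a convex combination of these estimators, \eqref{eq:lip} and the triangle inequality give the first bound of Theorem~\ref{thm:main} again. For the bandwidths considered here, this proves the consistency conjectured in \cite{GK}, and the resulting estimator needs no knowledge of $\eta$ or $\gamma$.

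\section{Technical Proofs}\label{sec:proofs}

We begin with the lemma that carries the probabilistic part of the argument. It makes no assumption on the dependence between the observations.

\begin{lem}\label{lem:pot}
Let $Z_0,\dots,Z_{N-1}$ be random vectors in $\R^2$, each with law $P$. Let $\F_i$ be the $\sigma$-algebra generated by the $Z_j$ with $j<i$, and let $\delta_i$ be the total variation distance between $P$ and the conditional law of $Z_i$ given $\F_i$. Let $g_y(z)$ be jointly measurable in $y,z\in\R^2$, with $\|g_y\|_1\le c_0$ for every $y$. Denote the mean and variance of $g_{Z_0}(z)$ by $\bar g(z)$ and $\sigma^2(z)$, and assume $\|\sigma\|_1<\infty$. Then, almost surely,
\[
\Bigl\|\frac1N\sum_{i<N}g_{Z_i}-\bar g\Bigr\|_1\le\frac{\|\sigma\|_1}{\sqrt N}+2c_0\Bigl(D+\frac1N\sum_{i<N}\delta_i\Bigr),
\]
where $D$ is a random variable with $\E D=0$ and $\Pr(D>t)\le e^{-Nt^2/2}$ for all $t>0$.
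\end{lem}

\begin{proof}
Put $S_i=\sum_{j<i}(g_{Z_j}-\bar g)$ and define $V_i$ by \eqref{eq:V}. Then $V_{i+1}=\Phi_i(Z_i)$, where the function
\[
\Phi_i(y)=\int\sqrt{(S_i+g_y-\bar g)^2+(N-i-1)\,\sigma^2}\;dz
\]
is determined by $\F_i$. It has two properties.
\begin{itemize}
\item[(a)] $\int\Phi_i\,dP\le V_i$. Indeed, averaging the expression under the root over $y\sim P$ gives $S_i^2+(N-i)\sigma^2$, and the square root is concave.
\item[(b)] $|\Phi_i(y)-\Phi_i(y')|\le\|g_y-g_{y'}\|_1\le2c_0$, since $x\mapsto\sqrt{x^2+v}$ is $1$-Lipschitz for $v\ge0$.
\end{itemize}
By (a), (b) and \eqref{eq:tv}, we have $\E(V_{i+1}\mid\F_i)\le V_i+2c_0\delta_i$. Hence
\[
V_{i+1}-V_i\le2c_0(D_i+\delta_i),\qquad\text{where}\quad D_i:=\frac{V_{i+1}-\E(V_{i+1}\mid\F_i)}{2c_0}.
\]
Sum over $i<N$ and divide by $N$. Since $V_0=\sqrt N\|\sigma\|_1$ and $V_N=\|S_N\|_1$, this is the asserted inequality with $D=\frac1N\sum_{i<N}D_i$.

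The $D_i$ are martingale differences, so $\E D=0$, and $|D_i|\le1$ by (b). Convexity gives $e^{tD_i}\le\cosh t+D_i\sinh t$, so $\E(e^{tD_i}\mid\F_i)\le\cosh t\le e^{t^2/2}$. Therefore $\Pr(D>t)\le e^{-Nt^2}\,\E e^{tND}\le e^{-Nt^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction to one density.}
Integrating out a coordinate does not increase the $L_1$ norm, so $\|\hat f_0\|_1\le c_0$ and $\|\hat f_0-f_0\|_1\le\|\hat f_m-f_m\|_1$. The identity
$\hat f_0\otimes\hat f_0-f_0\otimes f_0=(\hat f_0-f_0)\otimes\hat f_0+f_0\otimes(\hat f_0-f_0)$
and the triangle inequality then give
\begin{equation}\label{eq:lip}
|\hat\beta_N(m)-\beta(m)|\le\Bigl(1+\frac{c_0}2\Bigr)\|\hat f_m-f_m\|_1 .
\end{equation}
We will apply Lemma~\ref{lem:pot} with $P=P_m$ and the truncated kernel
\[
g_y(z)=K_h(z-y)\,\one\{\|z-y\|\le1,\ \|y\|\le n\}.
\]

\emph{Bias.}
Taylor's formula, which extends from smooth functions to $W_1^r$ by density, and the vanishing moments of $K$ give
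\[
(K_h*f_m-f_m)(z)=\sum_{|\alpha|=r}\frac1{\alpha!}\int K(u)(-hu)^\alpha\int_0^1r(1-t)^{r-1}\,\partial^\alpha f_m(z-thu)\,dt\,du .
\]
Thus $\|K_h*f_m-f_m\|_1\le\kappa\Lambda\mu h^r$ by \eqref{eq:embed}. Since $\int_{\|u\|>1/h}|K|\le\mu h^r$, we also have
\[
\|K_h(\cdot-y)-g_y\|_1\le\mu h^r+c_0\one\{\|y\|>n\}.
\]
Average this inequality over $y$, once along the sample and once with respect to $P_m$. With $T=\frac1N\sum_{i<N}\one\{\|Z_i\|>n\}$, we obtain
\begin{equation}\label{eq:bias}
\|\hat f_m-f_m\|_1\le b\,h^r+\Bigl\|\frac1N\sum_{i<N}g_{Z_i}-\bar g\Bigr\|_1+c_0(T+\E T).
\end{equation}
By convexity and stationarity, $\E(2+\|Z_0\|)^p\le M_p$ for $p\ge1$. In particular $\E T\le M_2/n^2$.

\emph{Variance.}
The function $\sigma$ vanishes for $\|z\|>n+1$, and $g_y$ vanishes for $\|z\|>\|y\|+1$. For $p\in\{2,3\}$, the Cauchy--Schwarz inequality gives
\[
\|\sigma\|_1^2\le\int_{\|z\|\le n+1}\frac{dz}{(1+\|z\|)^p}\;\cdot\;\E\int(1+\|z\|)^p\,g_{Z_0}(z)^2\,dz .
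\]
The second factor is at most $M_p\|K\|_2^2/h^2$. In polar coordinates, the first is at most $2\pi\log(n+2)$ if $p=2$, and at most $\pi$ if $p=3$. Hence $\|\sigma\|_1\le A_n/h$.

\emph{Dependence.}
Clearly $\delta_0=0$. For $i\ge1$, let $Y$ be the second coordinate of $Z_{i-1}$, and let $\ell=2(k+1)-m\ge k+1$. By the Markov property, the conditional law of $Z_i$ given $\F_i$ is $p_\ell(Y,dx)\,p_m(x,dx')$, whereas $P_m$ is $P_0(dx)\,p_m(x,dx')$. So $\delta_i\le\tv(p_\ell(Y,\cdot),P_0)$. By \eqref{eq:beta}, \eqref{eq:geo} and the choice of $k$,
\[
\E\delta_i\le\beta(\ell)\le\eta e^{-\gamma(k+1)}\le\frac{8C}\gamma\,n^{-1-a}.
\]

\emph{Conclusion.}
We have $n<2(k+1)(N+1)+k\le9kN$. Therefore $1/(h\sqrt N)\le3\sqrt k\,n^{-a}/h_0$, while $h^r=h_0^rn^{-a}$. Inserting Lemma~\ref{lem:pot} in \eqref{eq:bias} yields
\begin{equation}\label{eq:master}
\|\hat f_m-f_m\|_1\le\Bigl(b\,h_0^r+\frac{3A_n}{h_0}\Bigr)\sqrt k\,n^{-a}+2c_0(D+W),
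\end{equation}
where $W=\frac1N\sum_{i<N}\delta_i+\frac12(T+\E T)$ is nonnegative and $\E W\le(\zeta-1)n^{-1-a}$. Taking expectations and using \eqref{eq:lip} proves the first assertion.

For the second, let $t=\sqrt{2\log(n)/N}\ge n^{-1/2}$. By the lemma and Markov's inequality,
\[
\Pr(D+W>2t)\le\frac1n+\frac{\E W}t\le\zeta\,n^{-a-1/2}.
\]
Since $2\log n\le(r+1)n^{1/(r+1)}$, we have $t\le3\sqrt{(r+1)k}\,n^{-a}$. On the event $\{D+W\le2t\}$, inequalities \eqref{eq:lip} and \eqref{eq:master} therefore bound the error by $B_n\sqrt k\,n^{-a}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GK}]
Condition \eqref{eq:threshold} holds for large $n$ because $B_n$ is bounded and $k\to\infty$. Under it, Theorem~\ref{thm:main} bounds the error by $8Ckn^{-a}$, both in expectation and with probability at least $1-8Cn^{-a}$. By the definition of $k$, this is at most the right side of \eqref{eq:GK1}. It is also at most the right side of \eqref{eq:GK2}, because
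\[
C_1+C_2\log n+\frac{6c_0}\gamma\log^2n=\frac1\gamma\Bigl(\log\frac{\gamma\eta}{8C}+\frac32\log n\Bigr)(H+4c_0\log n)\ge kH
\]
and $64(1+c_0/2)H\ge96C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Let the $X_t$ be independent standard Gaussians, so that $\beta(1)=0$. Take $m=\eta=\gamma=1$, $s=3$ and $K=\one_{[-1/2,1/2]^2}$. Then $r=2$ and $a=1/3$. For each large $n$, the value $\Lambda=n^{3/4}$ is admissible in Condition~\ref{cond}, and \eqref{eq:choices} gives
\[
h\asymp n^{-2/3},\qquad C\asymp H\asymp n^{1/4},\qquad k\asymp\log n,\qquad N\asymp n/\log n .
\]
The right sides of \eqref{eq:GK1} and \eqref{eq:GK2}, and the probability $8Cn^{-a}$, all tend to zero.

On the other hand, $\hat f_1$ and $\hat f_0\otimes\hat f_0$ are probability densities, and the first is supported on a set $U$ of area at most $Nh^2$. By the Cauchy--Schwarz inequality,
\[
0\le1-\hat\beta_N(1)\le\int_U\hat f_0\otimes\hat f_0\le h\sqrt N\,\|\hat f_0\|_2^2 .
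\]
Independence gives $\E\|\hat f_0\|_2^2\le\|f_0\|_2^2+1/(Nh)$. The mean of the right side is thus at most $h\sqrt N\|f_0\|_2^2+N^{-1/2}$, which tends to zero. So $|\hat\beta_N(1)-\beta(1)|\to1$ in mean and in probability, and both assertions fail for large $n$.
\end{proof}

\end{document}
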